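# Oracle Complexity of Convex Minimization with Steep On-Demand Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** An oracle with on-demand accuracy returns affine minorants whose error is controlled but whose slope is not. We study the number of calls needed to minimize, within $\varepsilon$, a convex function that is $\Lambda$-Lipschitz on a compact convex set of diameter at most $D$ in $\mathbb R^n$. For a fixed oracle error $\eta\le\varepsilon/16$ and for $\Lambda D/\varepsilon\ge24\lceil\log_2n\rceil$, the worst case over feasible sets is
$$\min\{n,\ (\Lambda D/\varepsilon)^2+n\eta/\varepsilon\},$$
up to factors polylogarithmic in $n$ and $\Lambda D/\varepsilon$. The lower bound holds for randomized methods. The second expression in the minimum is attained by a level method whose stability function contains a barrier.

We also treat adaptive descent targets and error bounds, when $n/\ln n$ is large compared with $(\Lambda D/\eta)^2$ and $(\Lambda D/\varepsilon)^2$ is large compared with $\log(2\varepsilon/\eta)$. In the worst case, and up to logarithms, a method must either make $(\Lambda D/\varepsilon)^2$ calls that force an error below $\eta$, or spend a total precision of order $n$ on its other calls.

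**Keywords:** level methods, inexact oracles, lower bounds, self-concordant barriers.

## 1. Introduction

Consider the convex program
$$f_*:=\min_{x\in\mathcal X}f(x),\tag{1}$$
where $\mathcal X\subset\mathbb R^n$ is compact and convex with diameter at most $D$, and $f$ is $\Lambda$-Lipschitz on $\mathcal X$. We seek an $\varepsilon$-solution, that is, a feasible point with value at most $f_*+\varepsilon$. Throughout, $n\ge2$ and
$$A:=\Lambda D/\varepsilon\ge1.$$

With exact values and subgradients, level methods solve (1) in $O(A^2)$ calls [LNN95, Kiw95, BTN05], which is optimal in large dimension [NY83, BGP17]. Cheaper, inexact cuts were used in Benders decomposition by [ZPR00] and in level methods by [Fáb00]. De Oliveira and Sagastizábal [OS14] introduced oracles with on-demand accuracy, which receive a descent target and an error bound together with the evaluation point. Their Theorem 3.9 retains the estimate $O(A^2)$ even for error bounds proportional to the optimality gap.

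That proof uses inequality (3) of [OS14], which says that every returned slope has norm at most $\Lambda$. This is automatic for global minorants of a function that is $\Lambda$-Lipschitz on the whole space, as in the inexact estimate of [DT16]. It does not follow from a Lipschitz bound on $\mathcal X$: a nearly optimal dual solution of a subproblem can give a very steep cut. Other models control the slope through a quadratic upper estimate [DGN14] or a bound on the gradient error [KMJB24, PJ26]. Without such control, the classical results leave a gap between the exact-oracle lower bound $\Omega(\min\{n,A^2\})$ and the center-of-gravity upper bound $O(n\ln 2A)$.

Our first result closes this gap up to logarithms. For $\eta\le\varepsilon/16$ and $A\ge24\lceil\log_2n\rceil$, an oracle error $\eta$ adds a term $n\eta/\varepsilon$ to the complexity (Theorem 5.5). The term is needed even for an objective that is affine near $\mathcal X$, which a single exact call would identify. In this range, the exact-oracle rate survives on all feasible sets precisely when $\eta$ is at most of order $\Lambda^2D^2/(n\varepsilon)$, up to logarithms.

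Our second result limits what can be gained by varying the accuracy. Assign the precision $\max\{1,\varepsilon/\delta\}$ to a call that tolerates an error $\delta$. Under the large-scale conditions (7), every method needs, up to logarithms, either $A^2$ calls with $\delta<\eta$ or total precision $n$ among the remaining calls (Theorem 4.5). Each alternative is attained, up to logarithms, with a constant error bound. It also follows that the slope bound in [OS14] must be taken as a hypothesis.

Several ingredients are borrowed. The algorithm follows the level scheme of [Kiw95, BTN05], and barriers were used as regularizers in [AHR08, Nes11]. Maxima of independent hidden pieces go back to [NY83], and the letter-by-letter disclosure of a hidden word is related to string guessing in [BGP17]. We also use Gilbert–Varshamov codes and polynomial hashing [WC81]. The main new construction is a chain of hidden words of increasing length, in which each word determines the coordinates where the next one is checked.

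Section 2 fixes the model, and Section 3 gives the upper bound. Section 4 treats variable accuracy in large dimension. Section 5 treats fixed accuracy in every dimension, and Section 6 lists what remains open.

As for notation, $|\cdot|$ is the Euclidean norm and $[m]=\{1,\dots,m\}$.

## 2. Oracles with steep cuts

A *cut* is an affine function $\ell$ with $\ell\le f$ on $\mathcal X$. Its *error* at $x$ is $f(x)-\ell(x)$. An oracle with on-demand accuracy receives $x\in\mathcal X$, a target $\gamma\in\mathbb R\cup\{+\infty\}$ and an error bound $\zeta\ge0$. It returns a cut such that
$$\ell(x)>\gamma\qquad\text{or}\qquad f(x)-\ell(x)\le\zeta.\tag{2}$$
The oracle may remember earlier calls, as Oracle 2.4 of [OS14] does. We define the *allowance* of a call by
$$\delta:=\max\{\zeta,\ f(x)-\gamma\}.$$
Every cut with error below $\delta$ is an admissible answer, and no cut with error above $\delta$ is.

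An *$\eta$-oracle* always returns a cut with error at most $\eta$. It satisfies (2) whenever $\zeta\ge\eta$, whatever the target.

A method knows $\mathcal X,\Lambda,D,\varepsilon$ and $\eta$. It may be randomized, and its computation between calls is free. Let $\mathcal N$ be the least $N$ such that, for every $\mathcal X$ as in (1), some method making at most $N$ calls returns an $\varepsilon$-solution with probability at least $1/2$, for every $f$ and every $\eta$-oracle.

**Example 2.1** (Steep cuts)**.** Let $\mathcal X=[0,1]$ and $f(y)=\max\{0,-\eta-Gy\}$ with $G>0$. This function vanishes near $\mathcal X$. Its second piece has error $\eta$ at the origin and a slope of arbitrary size $G$.

We call an instance *polyhedral* if:

- $f$ is a maximum of finitely many affine functions on $\mathbb R^n$;
- $f$ is $\Lambda$-Lipschitz on a neighborhood of $\mathcal X$;
- every answer of the oracle is one of those affine functions.

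All our hard instances are polyhedral. Their cuts are therefore global minorants, and all their exact subgradients at feasible points have norm at most $\Lambda$. They belong to the minimax class of [OS14, Example 2.2].

We use three conventions in the lower bounds.

First, we work with weighted Euclidean norms. A linear change of variables restores the standard norm and rescales the diameter, so only the product of the diameter and the Lipschitz constant must be checked. Unused coordinates are set to zero.

Second, we draw the instance at random and analyze a deterministic method. Averaging then gives a hard instance for each randomized method. On sequences of answers where a method is undefined, we let it query an arbitrary fixed feasible point.

Third, we use Hoeffding's inequality in the following form. Suppose that trials are made sequentially, each succeeding with conditional probability at least $1/2$. Then, for $\beta<1/2$,
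$$\Pr[M\text{ trials are made and at most }\beta M\text{ of them succeed}]\le e^{-2(1/2-\beta)^2M}.\tag{3}$$

## 3. Level method with a barrier

In this section $0<\eta\le\varepsilon/16$. We work in the affine hull of $\mathcal X$, so that $\mathcal X$ has interior points.

### 3.1. Development of the method

Let $F$ be a $\nu$-self-concordant barrier for $\mathcal X$, with minimizer $z$ and local norm $\|p\|_x=\langle\nabla^2F(x)p,p\rangle^{1/2}$. A barrier with $\nu\le n$ always exists [NN94, LY21]. For a polytope described by $\nu$ inequalities, one can take the logarithmic barrier.

For interior points $x$ we use three standard properties [NN94, Ch. 2], [Nes04, Ch. 4]:

- **(B1)** $x+p\in\mathcal X$ whenever $\|p\|_x\le1$.
- **(B2)** $F(x+p)\ge F(x)+\langle\nabla F(x),p\rangle+\|p\|_x-\ln(1+\|p\|_x)$.
- **(B3)** $F(\theta z+(1-\theta)y)\le F(z)+\nu\ln(1/\theta)$ for $y\in\mathcal X$ and $\theta\in(0,1]$.

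The next inequality replaces the slope bound.

**Lemma 3.1.** *If a cut with slope $g$ has error at most $\eta$ at an interior point $x$, then*
$$\langle g,p\rangle\le\Lambda|p|+\eta\|p\|_x\quad\text{for all }p.$$

*Proof.* For $p\ne0$, put $t=1/\|p\|_x$. By (B1), $x+tp\in\mathcal X$. Hence
$$f(x)-\eta+t\langle g,p\rangle\le f(x+tp)\le f(x)+t\Lambda|p|.$$
Cancel $f(x)$ and divide by $t$. □

Set
$$\theta=\frac1{2A},\qquad \mathcal X_\theta=\theta z+(1-\theta)\mathcal X,\qquad \omega(x)=\frac12|x-z|^2+\frac{\eta\varepsilon}{\Lambda^2}F(x).$$
The set $\mathcal X_\theta$ lies in the interior of $\mathcal X$. The Lipschitz bound and (B3) give
$$\min_{\mathcal X_\theta}f\le f_*+\frac\varepsilon2,\qquad \max_{\mathcal X_\theta}\omega-\min_{\mathcal X_\theta}\omega\le\frac{D^2}2+\frac{\eta\varepsilon\nu}{\Lambda^2}\ln 2A.\tag{4}$$

**Algorithm 3.2.** Barrier Level Method

**Step 0** *(initialization).* Call the $\eta$-oracle at $z$ to obtain $\ell$. Set $x^{rec}=z$, $f^{up}=\ell(z)+\eta$ and $f^{low}=\ell(z)-\Lambda D$.

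**Step 1** *(new cycle).* Set $\Delta=f^{up}-f^{low}$. If $\Delta\le\varepsilon/2$, return $x^{rec}$. Otherwise set $f^{lev}=f^{low}+\Delta/2$ and $Y=\mathcal X_\theta$.

**Step 2** *(next iterate).* If $Y=\emptyset$, set $f^{low}=f^{lev}$ and go to Step 1. Otherwise call the oracle at $x=\arg\min_Y\omega$ to obtain $\ell$.

**Step 3** *(descent test).* If $\ell(x)\le f^{lev}+\Delta/4$, set $x^{rec}=x$ and $f^{up}=\ell(x)+\eta$, and go to Step 1.

**Step 4** *(bundle update).* Replace $Y$ by any closed convex set $Y^+$ such that
$$\{y\in Y:\ell(y)\le f^{lev}\}\subset Y^+\subset\{y\in\mathcal X_\theta:\ell(y)\le f^{lev},\ \langle\nabla\omega(x),y-x\rangle\ge0\},$$
and go to Step 2. □

By optimality of $x$, the left-hand set in Step 4 is contained in the right-hand set. Choosing the latter keeps only two linear inequalities in the bundle.

### 3.2. Complexity analysis

**Lemma 3.3.** *Consecutive iterates $x,x^+$ of a cycle with gap $\Delta$ satisfy*
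$$\omega(x^+)-\omega(x)\ge\frac{\varepsilon\Delta}{256\Lambda^2}.$$

*Proof.* Put $p=x^+-x$. Steps 3 and 4 and Lemma 3.1 give
$$\Delta/4<\ell(x)-\ell(x^+)\le\Lambda|p|+\eta\|p\|_x.$$
Thus either $|p|\ge\Delta/(8\Lambda)$ or $\|p\|_x\ge\Delta/(8\eta)\ge1$. Since $\langle\nabla\omega(x),p\rangle\ge0$, property (B2) yields
$$\omega(x^+)-\omega(x)\ge\frac12|p|^2+\frac{\eta\varepsilon}{\Lambda^2}\big(\|p\|_x-\ln(1+\|p\|_x)\big).$$
In the first case, the right side is at least $\Delta^2/(128\Lambda^2)$, and $\Delta>\varepsilon/2$. In the second case, it is at least $\varepsilon\Delta/(32\Lambda^2)$, because $t-\ln(1+t)\ge t/4$ for $t\ge1$. □

**Theorem 3.4.** *For $0<\eta\le\varepsilon/16$ and any $\eta$-oracle, Algorithm 3.2 returns an $\varepsilon$-solution after at most*
$$2^{12}\Big(A^2+\frac{\nu\eta}{\varepsilon}\ln 2A\Big)\tag{5}$$
*calls.*

*Proof.* Within a cycle, $Y$ contains $\{y\in\mathcal X_\theta:f(y)\le f^{lev}\}$. Hence $f^{low}\le\min_{\mathcal X_\theta}f$ at all times. Also $f(x^{rec})\le f^{up}$. By (4), the returned point is an $\varepsilon$-solution.

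The gap never exceeds its initial value, which is at most $2\Lambda D$. Indeed, each cycle replaces $\Delta$ by at most $\max\{\Delta/2,\ 3\Delta/4+\eta\}\le7\Delta/8$. The sum of $1/\Delta$ over all cycles is therefore at most $16/\varepsilon$, and there are at most $32A$ cycles.

By Lemma 3.3 and (4), a cycle makes at most
$$1+\frac1\Delta\Big(\frac{128\Lambda^2D^2}{\varepsilon}+256\,\eta\nu\ln2A\Big)$$
calls. The total is at most $1+32A+2048A^2+4096(\nu\eta/\varepsilon)\ln2A$, which is bounded by (5). □

## 4. Lower bound for on-demand accuracy

### 4.1. Construction of the instances

We begin with the Gilbert–Varshamov argument.

**Lemma 4.1.** *For integers $q\ge2$ and $R\ge1$, there is a set $H\subset[q]^R$ of at least $e^{R/(12q)}$ words, any two of which agree in fewer than $3R/(2q)$ positions.*

*Proof.* By Chernoff's bound, a fraction at most $e^{-R/(12q)}$ of all words agree with a given word in at least $3R/(2q)$ positions. If $H$ is maximal with the stated agreement property, these neighborhoods of its words cover $[q]^R$. □

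Fix such a set $H$ and an integer $m$ with $1\le m\le R/(24\ln q)$. The binary case of the lemma provides a map $E:[q]^m\to\{0,1\}^R$ under which distinct words differ in more than $R/4$ positions.

A *block* has coordinates $y_{r,a,b}$ and $p_{t,a}$, for $r\in[R]$, $t\in[m]$, $a\in[q]$ and $b\in\{0,1\}$. To a *secret* $(h,w)\in H\times[q]^m$ we associate the $0/1$ vector $v(h,w)$ whose nonzero coordinates are
$$y_{r,h_r,E(w)_r}\quad(r\in[R]),\qquad p_{t,w_t}\quad(t\in[m]).$$
Let $P$ be the convex hull of these vectors, and define the linear functions
$$\alpha_h=\frac1R\sum_r(y_{r,h_r,0}+y_{r,h_r,1}),\qquad u_{h,w}=\frac1R\sum_r\big(y_{r,h_r,E(w)_r}-3y_{r,h_r,1-E(w)_r}\big).$$
For the squared norm $|y|^2/R+|p|^2/m$, the diameter of $P$ is at most $2$, and $u_{h,w}$ is $\sqrt{10}$-Lipschitz.

**Lemma 4.2.** *We have $u_{h,w}(v(h,w))=1$. For every $x\in P$ and $t\in[m]$,*
$$-3\alpha_h(x)\le u_{h,w}(x)<p_{t,w_t}(x)+2/q.\tag{6}$$
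*Moreover, fewer than $2q$ words $h\in H$ satisfy $\alpha_h(x)>2/q$, and fewer than $q/2$ letters $a$ satisfy $p_{t,a}(x)>2/q$.*

*Proof.* The identity and the left inequality are immediate. It suffices to check the right inequality at the points $v(h',w')$. If $(h',w')=(h,w)$, then $u_{h,w}=p_{t,w_t}=1$. If $h'=h$ and $w'\ne w$, then $u_{h,w}<0$ by the choice of $E$. If $h'\ne h$, then $u_{h,w}\le\alpha_h<3/(2q)$.

Write $x$ as a convex combination of the points $v(h',w')$, and let $\lambda_h$ be the total weight of those with $h'=h$. Then $\alpha_h(x)\le\lambda_h+3/(2q)$. So $\alpha_h(x)>2/q$ implies $\lambda_h>1/(2q)$, which holds for fewer than $2q$ words. The last claim follows from $\sum_ap_{t,a}(x)=1$. □

For the rest of this section, let $0<\eta\le\varepsilon$ and $J=1+\lceil\log_2(\varepsilon/\eta)\rceil$, and assume that
$$A^2\ge160J,\qquad \frac n{\ln n}\ge2^{16}\Big(\frac{\Lambda D}\eta\Big)^2.\tag{7}$$
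Put $K=\lfloor A^2/(160J)\rfloor$, so that $K\ge A^2/(320J)$. For each *scale* $j\in[J]$, set $\varepsilon_j=2^{1-j}\varepsilon$ and take $K$ blocks with parameters
$$q_j=2^{j+4},\qquad R_j=\Big\lfloor\frac n{3JKq_j}\Big\rfloor,\qquad m_j=\Big\lfloor\frac{R_j}{24\ln q_j}\Big\rfloor.$$

Since $q_j\le64\varepsilon/\eta$, condition (7) gives $n/(JK)\ge2560q_j^2\ln n$. Thus $R_j\ge n/(4JKq_j)\ge640q_j\ln n$ and $m_j\ge R_j/(25\ln q_j)$. Using $q_j/\ln q_j\ge9$ and $\ln q_j\le4J$, we obtain for the corresponding codes $H_j$
$$\frac{2q_j}{|H_j|}\le n^{-32},\qquad m_j\ge128\ln n,\qquad Km_j\ge\frac n{400J^2q_j}.\tag{8}$$

Let $\mathcal X$ be the product of the $JK$ block polytopes. It uses at most $n$ coordinates. Draw the secrets of the blocks independently and uniformly. For a block $B$ of scale $j$ with secret $(h,w)$, define in the coordinates of $B$
$$f_B=-2\varepsilon(u_{h,w}+6/q_j),\qquad \ell_{B,t}=-2\varepsilon(p_{t,w_t}+8/q_j).$$
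Let $f$ be the maximum of all the functions $f_B$ and $\ell_{B,t}$.

By (6), $\ell_{B,t}<f_B$ on $\mathcal X$, so $f=\max_Bf_B$ near $\mathcal X$. The product of the Lipschitz constant and the diameter is at most $2\varepsilon\sqrt{10}\cdot2\sqrt{JK}\le\Lambda D$. Evaluating at the secrets shows that $f_*\le-2\varepsilon$.

Call the position $(B,t)$ *light* at $x$ if $p_{t,w_t}(x)\le2/q_j$. In that case
$$\ell_{B,t}(x)\ge-20\varepsilon/q_j>-\varepsilon_j.\tag{9}$$

**Oracle 4.3.** Given $(x,\gamma,\zeta)$, put $\delta^+=\max\{\zeta,-\gamma\}$.

**Step 1** *(test).* If $f(x)>0$ or $\delta^+<\eta$, go to Step 3.

**Step 2** *(scan).* Let $j$ be the smallest index with $\varepsilon_j\le\delta^+$. Examine the positions of the blocks of scale $j$ in a fixed order. At the first light position $(B,t)$, return $\ell_{B,t}$. If there is none, go to Step 3.

**Step 3** *(exact answer).* Return the first $f_B$, in a fixed order, with $f_B(x)=f(x)$. □

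The index in Step 2 exists because $\varepsilon_J\le\eta$. A cut returned there satisfies $\ell(x)>-\delta^+$ by (9), while $f(x)\le0$. If $\delta^+=-\gamma$, it exceeds the target. If $\delta^+=\zeta$, its error is below $\zeta$. Thus (2) holds. The oracle has no memory, and its error is always below $\varepsilon$.

### 4.2. Complexity analysis

Write $\delta_k$ for the allowance of the $k$-th call, and consider the two budgets
$$\#\{k:\delta_k<\eta\}\le\frac{A^2}{2^{19}J},\qquad \sum_{k:\,\delta_k\ge\eta}\max\Big\{1,\frac\varepsilon{\delta_k}\Big\}\le\frac n{2^{19}J^2}.\tag{10}$$

**Proposition 4.4.** *On the random instance above, a deterministic method returns an $\varepsilon$-solution while respecting both budgets (10) with probability at most $1/4$.*

*Proof.* Append a call at the output, with $\gamma=+\infty$ and $\zeta=\varepsilon$. Say that a block is *opened* when $f_B$ is returned for the first time. The opening is *lucky* if $f_B(x)>0$ at that call.

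*Consequences of success.* Suppose that the method succeeds within (10). It then makes at most $n$ calls, including the appended one, and at most $K/4$ of them have $\delta_k<\eta$. At the output $f\le-\varepsilon$, so by (9) no position of scale $1$ is light there. Hence there is a first call $T$ at which one of the following happens:

(a) a scan finds no light position;

(b) the number of lucky openings exceeds $K/4$.

When $f(x)\le0$, the allowance is at most $\delta^+$. An opening before $T$ that is not lucky therefore occurs at a call with $\delta_k<\eta$. So at most $K/2$ blocks are opened before $T$.

If call $k$ scans scale $j$ and $\delta_k\ge\eta$, then minimality of $j$ gives $q_j\le64\max\{1,\varepsilon/\delta_k\}$. By (8) and (10), the number of scans of scale $j$ is at most
$$\frac K4+1+\frac{64n}{2^{19}J^2q_j}\le\frac{Km_j}8.\tag{11}$$

*Simulation.* The *schedule* of the run lists the openings before $T$, together with the opening at $T$ in case (b). Each entry records the call, the block, and whether the opening was lucky. The calls are distinct, and so are the blocks. There are at most $(2n^2+1)^{K/2+1}\le n^{5K}$ possible schedules.

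Fix one of them, and define a simulated run as follows. At call $k$, use Oracle 4.3 with $f$ replaced by the maximum of the $f_B$ scheduled at calls up to and including $k$, and restrict Step 3 to those blocks. An empty maximum is $-\infty$, in which case Step 3 returns the zero function.

If the fixed schedule is the true one, the simulated run has the same queries and scans as the real run through call $T$. This follows by induction. The restricted maximum never exceeds $f$, and whenever the real oracle returns some $f_B$ before call $T$, that block is available to the simulator.

*Case (b).* By (6), $f_B(x)>0$ implies $\alpha_h(x)>2/q_j$. In the simulated run, the query at which $B$ is scheduled depends only on the words $w$ and on the words $h$ of blocks scheduled earlier. Conditionally on those words, Lemma 4.2 and (8) bound the probability that $f_B(x)>0$ by $n^{-32}$. More than $K/4$ prescribed lucky openings therefore all occur with probability at most $n^{-8K}$.

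*Case (a).* Fix the scale $j$ of the unsuccessful scan. Its unscheduled blocks contain $M\ge Km_j/2$ positions. The simulator accesses their letters only through scans. When one of these positions is first examined, its letter is uniform and independent of the past. By Lemma 4.2, the position is then light with probability at least $1/2$.

In case (a), all $M$ positions get examined. A scan stops at its first light position, so by (11) at most $M/4$ of them are light when first examined. By (3) and (8), this has probability at most $e^{-M/8}\le n^{-8K}$.

Summing over schedules, cases and scales gives $(J+1)n^{-3K}\le1/4$. □

Averaging over the random choices of a method gives the main result of this section.

**Theorem 4.5.** *Let $0<\eta\le\varepsilon$ and $J=1+\lceil\log_2(\varepsilon/\eta)\rceil$, and assume (7). There are a polytope $\mathcal X\subset\mathbb R^n$ and a finite family of polyhedral instances of (1), with memoryless oracles satisfying (2), with the following property. For every randomized method there is an instance on which, with probability at least $3/4$, the method either fails to return an $\varepsilon$-solution or exceeds one of the budgets (10).* □

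Both budgets are sharp up to logarithms. With a sufficiently small error bound, Theorem 3.4 solves the problem in $O(A^2)$ calls, all counted by the first budget. With any constant error bound $\eta'\in[\eta,\varepsilon/16]$ and $\nu\le n$, no call is counted by the first budget, and the sum in the second is
$$O(A^2\varepsilon/\eta'+n\ln2A)=O(n\ln2A).$$

**Corollary 4.6.** *Fix the parameters of instance* `AE` *or* `PAE` *of Algorithm 3.3 in [OS14], with stopping tolerance $\varepsilon$. For a sufficiently large fixed $A$, the worst-case number of iterations on polyhedral instances with oracle errors below $\varepsilon$ is $\Omega(n)$ as $n\to\infty$.*

*Proof.* After the first call, these variants use the error bound $\kappa_\epsilon\Delta_k>\kappa_\epsilon\varepsilon$, where $\kappa_\epsilon\in(0,1)$ is fixed. Take $\eta=\kappa_\epsilon\varepsilon$ and $A^2\ge2^{19}J$. Then (7) holds for large $n$, and the first budget is respected. The algorithm returns an $\varepsilon$-solution when it stops, so it exceeds the second budget on some instance. Each call contributes at most $1/\kappa_\epsilon$ to that budget. □

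These oracles satisfy Assumption 2.1 of [OS14]. For the two variants, Theorems 3.9 and 5.4 of that paper therefore need $\Lambda$ to bound all returned slopes. A Lipschitz constant on $\mathcal X$ is not enough.

## 5. Dropping the large-scale assumption

The codes of Section 4 require $n$ to exceed $(\varepsilon/\eta)^2$. However, the term $n\eta/\varepsilon$ in (5) becomes nontrivial as soon as $n$ exceeds $\varepsilon/\eta$. To cover this whole range, we replace the single word $h$ by a chain of words and let the oracle disclose a few letters of each.

### 5.1. Construction of the instances

Let $0<\eta\le\varepsilon$ and $L=\lceil\log_2n\rceil$, and assume $A\ge24L$. Let $q$ be the least power of two with $q\ge4096L\varepsilon/\eta$. Suppose for now that $800L^2q\le n$, and let $s\ge0$ be the largest integer with
$$800L^22^sq\le n.\tag{12}$$
In particular, $s+2\le L$. Put $m=16\cdot2^s$. For the *levels* $i=0,\dots,s$, put
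$$d_i=2^i,\qquad q_i=2^{s-i}q,\qquad R_i=384Ld_i.$$
Both $q_i$ and $R_i$ are at most $2^L$.

Evaluate the polynomials of degree less than $d_i$ over $\mathbb F_{2^L}$ at $R_i$ distinct points. Apply to each value a fixed $\mathbb F_2$-linear surjection onto a space with $q_i$ elements. Let $H_i\subset[q_i]^{R_i}$ be the resulting set of words.

The map from polynomials to words is $\mathbb F_2$-linear, so a uniform polynomial gives a uniform word of $H_i$. By interpolation, any $d_i$ letters of this word are independent and uniform. The set $H_0$ consists of the constant words.

Put $H_{s+1}=[q]^m$. For each $i\le s$ we have $|H_{i+1}|\le e^{R_i/24}$. Lemma 4.1 therefore gives a map $E_i:H_{i+1}\to\{0,1\}^{R_i}$ under which distinct words differ in more than $R_i/4$ positions.

A secret is now a tuple $S=(S_0,\dots,S_{s+1})\in H_0\times\dots\times H_{s+1}$, and we write $w=S_{s+1}$. The coordinates are $y^i_{r,a,b}$, for $i\le s$, $r\in[R_i]$, $a\in[q_i]$ and $b\in\{0,1\}$, together with $p_{t,a}$, for $t\in[m]$ and $a\in[q]$. By (12), there are at most $n$ of them.

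Let $v(S)$ be the $0/1$ vector whose nonzero coordinates are
$$y^i_{r,S_i(r),E_i(S_{i+1})_r}\qquad\text{and}\qquad p_{t,w_t}.$$
Let $\mathcal X$ be the convex hull of all these vectors. Define
$$c^i_{r,a}=\frac{y^i_{r,a,0}+y^i_{r,a,1}}{R_i},\qquad \pi^i_r=\frac{y^i_{r,S_i(r),1-E_i(S_{i+1})_r}}{R_i},\qquad u=\sum_rc^0_{r,S_0(r)}-8\sum_{i=0}^s\sum_r\pi^i_r.$$
On $\mathcal X$ we have
$$0\le\pi^i_r\le c^i_{r,S_i(r)},\qquad \sum_{r,a}c^i_{r,a}=1.\tag{13}$$
For $t\in[m]$ and sets $I_i\subset[R_i]$ with $|I_i|<d_i$, put
$$\ell_{t,I}=-2\varepsilon\Big(p_{t,w_t}+\frac1q-8\sum_{i=0}^s\sum_{r\in I_i}\pi^i_r\Big).$$

**Lemma 5.1.** *Every function $\ell_{t,I}$ is strictly smaller than $-2\varepsilon u$ on $\mathcal X$.*

*Proof.* It suffices to show, at each point $v(S')$, that
$$p_{t,w_t}+8\sum_i\sum_{r\notin I_i}\pi^i_r\ \ge\ \sum_rc^0_{r,S_0(r)}.$$
The right side is $1$ if $S'_0=S_0$, and $0$ otherwise. So assume $S'_0=S_0$.

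If $S'=S$, then $p_{t,w_t}=1$. Otherwise there is an $i\le s$ with $S'_i=S_i$ and $S'_{i+1}\ne S_{i+1}$. Then $\pi^i_r=1/R_i$ at more than $R_i/4$ positions, of which fewer than $R_i/8$ belong to $I_i$. The left side is again at least $1$. □

Let $f$ be the maximum of $-2\varepsilon u$ and all the functions $\ell_{t,I}$. By Lemma 5.1, $f=-2\varepsilon u$ near $\mathcal X$. Also $f_*\le f(v(S))=-2\varepsilon$.

For the squared norm $\sum_i|y^i|^2/R_i+|p|^2/m$, the diameter of $\mathcal X$ is at most $\sqrt{2(s+2)}$, and $u$ is $8\sqrt{s+1}$-Lipschitz. The product of the diameter and the Lipschitz constant of $f$ is therefore at most $24L\varepsilon\le\Lambda D$.

The oracle keeps the sets $I_i$, initially empty, and a pointer into $w$. It uses an independent sequence of random numbers for each level. Set $\tau=256/q$.

**Oracle 5.2.** Given $x\in\mathcal X$:

**Step 1** *(disclosures).* For $i=0,\dots,s$, repeat the following as long as $\sum_{r\notin I_i}c^i_{r,S_i(r)}(x)>\tau$. Draw $r\notin I_i$ with probability proportional to $c^i_{r,S_i(r)}(x)$, and add it to $I_i$. This *discloses* the pair $(r,S_i(r))$ and the check bit $E_i(S_{i+1})_r$.

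**Step 2** *(scan).* Read unread letters of $w$, in order, until one satisfies $p_{t,w_t}(x)\le2/q$. Return $\ell_{t,I}$.

The oracle *breaks down* as soon as some $|I_i|$ reaches $d_i$, or Step 2 needs a letter and none is left. It then returns $-2\varepsilon u$, at that call and at all later ones. □

By (13), the error before breakdown is at most
$$2\varepsilon\big(3/q+8(s+1)\tau\big)\le4096L\varepsilon/q\le\eta.$$
So this is an $\eta$-oracle for every value of its random numbers. Before breakdown, its answers are determined by the disclosed pairs, the disclosed bits and the letters read.

### 5.2. Complexity analysis

**Proposition 5.3.** *Let $S$ be uniform. Against any deterministic method, Oracle 5.2 breaks down within $2^s$ calls with probability at most $1/4$.*

*Proof.* We bound the probability of each possible cause of the breakdown.

*Level $i\le s$.* Write $d=d_i$. Condition on all the words other than $S_i$, and on the random numbers of the other levels.

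Before breakdown, $S_i$ affects the answers in only two ways: through the pairs disclosed at level $i$, and through the check bits disclosed at level $i-1$. There are at most $d$ such bits, and none if $i=0$. Fix a string in $\{0,1\}^d$, and consider the modified run that takes these bits from the string and stops at breakdown. For at least one string, the modified run coincides with the real run until breakdown.

In the modified run, the query $x_k$ is determined by the disclosures made at level $i$ during earlier calls. Fix call indices $k_1\le\dots\le k_d$ in $[2^s]$, distinct positions $r_1,\dots,r_d$, and letters $a_1,\dots,a_d$. Consider the event that, for every $l\le d$, the $l$-th disclosure at level $i$ occurs at call $k_l$ and equals $(r_l,a_l)$. Its probability is at most
$$q_i^{-d}\prod_{l=1}^d\frac{c^i_{r_l,a_l}(x_{k_l})}\tau.\tag{14}$$
Here $x_{k_l}$ is the query determined by the first $l-1$ prescribed disclosures, and the factor is zero if the run stops before that call.

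To justify (14), note that the event requires $S_i(r_l)=a_l$ for all $l$, which has probability $q_i^{-d}$. Given $S_i$, each prescribed draw has conditional probability at most the displayed factor, because its normalizing sum exceeds $\tau$.

Sum (14) over $(r_d,a_d)$, then over $(r_{d-1},a_{d-1})$, and so on. By (13), the result is at most $(\tau q_i)^{-d}$. The number of choices of call indices is
$$\binom{2^s+d-1}{d}\le\Big(\frac{2e\,2^s}d\Big)^d=\Big(\frac{2e\,q_i}q\Big)^d.$$
Including the $2^d$ strings, level $i$ causes the breakdown with probability at most
$$\Big(\frac{4e}{\tau q}\Big)^{d_i}\le20^{-d_i}.$$
These bounds sum to less than $1/19$.

*The word $w$.* Condition on $S_0,\dots,S_s$ and on all the random numbers. As above, take the check bits of level $s$ from a fixed string of length $2^s$. The modified run accesses $w$ only in Step 2.

Each letter read is uniform and independent of the past. Since $\sum_ap_{t,a}(x)=1$, it ends the scan with probability at least $1/2$. If the letters run out within $2^s$ calls, at most $2^s=m/16$ of them have ended a scan. By (3) and a union bound over the strings, this has probability at most $(2e^{-6})^{2^s}<1/100$. □

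**Theorem 5.4.** *Let $0<\eta\le\varepsilon$ and $L=\lceil\log_2n\rceil$, and assume $A\ge24L$. Then*
$$\mathcal N\ge\Big\lfloor\frac{n\eta}{2^{24}L^3\varepsilon}\Big\rfloor.$$
*The bound already holds for polyhedral instances whose objective is affine near the feasible polytope.*

*Proof.* We have $q<8192L\varepsilon/\eta$. If $800L^2q>n$, the stated bound is zero. Otherwise, maximality of $s$ gives
$$2^s>\frac n{1600L^2q}>\frac{n\eta}{2^{24}L^3\varepsilon}.$$

Take a method making fewer than $2^s$ calls, and append a call at its output $x$. If the oracle does not break down, then
$$f(x)\ge\ell_{t,I}(x)\ge-6\varepsilon/q>-\varepsilon\ge f_*+\varepsilon.$$
By Proposition 5.3, the method succeeds with probability at most $1/4$, averaged over $S$ and the oracle's random numbers. Some fixed choice of these gives an instance and a deterministic $\eta$-oracle with the same bound. □

We can now combine the upper and lower estimates.

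**Theorem 5.5.** *Let $0<\eta\le\varepsilon/16$ and $A=\Lambda D/\varepsilon\ge24\lceil\log_2n\rceil$, and put*
$$\Phi=\min\Big\{n,\ A^2+\frac{n\eta}\varepsilon\Big\}.$$
*There are absolute constants $c,C>0$ such that*
$$\frac{c\,\Phi}{\ln^3n}\le\mathcal N\le C\,\Phi\ln2A.$$
*The upper bound is attained by deterministic methods.*

*Proof.* An exact oracle is an $\eta$-oracle. With an exact oracle on a Euclidean ball, randomized methods need $\Omega(\min\{n,A^2\})$ calls [NY83, BGP17]. Since $\Phi\le\min\{n,A^2\}+n\eta/\varepsilon$, this and Theorem 5.4 give the lower bound.

For the upper bound, use the better of Algorithm 3.2 with $\nu\le n$ and the center-of-gravity method [NY83]. At call $k$, the latter queries the centroid $x_k$ of the remaining set and discards the points $y$ with $\ell_k(y)\ge\ell_k(x_k)$. This removes at least a fraction $1/e$ of the volume.

Let $x_*$ be a minimizer. After $O(n\ln2A)$ calls, some point $y$ of $x_*+(\mathcal X-x_*)/(2A)$ has been discarded. For the corresponding call,
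$$\ell_k(x_k)\le\ell_k(y)\le f(y)\le f_*+\varepsilon/2.$$
The iterate with the least estimate $\ell_k(x_k)$ therefore has value at most $f_*+\varepsilon/2+\eta$. □

## 6. Concluding remarks

The dimension-free estimates of [OS14] depend on the slopes of the cuts as well as on their errors. When only the errors are controlled, and under the hypotheses of Theorem 5.5, an error $\eta$ costs about $n\eta/\varepsilon$ calls in the worst case. Adding a barrier to the stability function attains this cost up to logarithms. Under the hypotheses of Theorem 4.5, descent targets and variable error bounds cannot avoid it unless nearly $A^2$ calls force an error below $\eta$.

These are statements about oracle calls on worst-case feasible sets. A barrier with $\nu\le n$ need not be easy to evaluate. Our hard polytopes are given as convex hulls of very many points, and we do not prove the same lower bounds for polytopes described by $O(n)$ inequalities.

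Three further questions remain open: the exact logarithmic factors, the necessity of the condition $A\ge24\lceil\log_2n\rceil$ in Theorem 5.4, and the best use of variable accuracy when (7) fails.

## References

[AHR08] J. Abernethy, E. Hazan, and A. Rakhlin, *Competing in the dark: an efficient algorithm for bandit linear optimization*, Proc. COLT, 2008.

[BGP17] G. Braun, C. Guzmán, and S. Pokutta, *Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory*, IEEE Trans. Inform. Theory **63** (2017).

[BTN05] A. Ben-Tal and A. Nemirovski, *Non-Euclidean restricted memory level method for large-scale convex optimization*, Math. Program. **102** (2005).

[DGN14] O. Devolder, F. Glineur, and Yu. Nesterov, *First-order methods of smooth convex optimization with inexact oracle*, Math. Program. **146** (2014).

[DT16] Y. Drori and M. Teboulle, *An optimal variant of Kelley's cutting-plane method*, Math. Program. **160** (2016).

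[Fáb00] C. Fábián, *Bundle-type methods for inexact data*, Cent. Eur. J. Oper. Res. **8** (2000).

[Kiw95] K. C. Kiwiel, *Proximal level bundle methods for convex nondifferentiable optimization, saddle-point problems and variational inequalities*, Math. Program. **69** (1995).

[KMJB24] P. Kerger, M. Molinaro, H. Jiang, and A. Basu, *A universal transfer theorem for convex optimization algorithms using inexact first-order oracles*, Proc. ICML, 2024.

[LNN95] C. Lemaréchal, A. Nemirovskii, and Yu. Nesterov, *New variants of bundle methods*, Math. Program. **69** (1995).

[LY21] Y. T. Lee and M.-C. Yue, *Universal barrier is n-self-concordant*, Math. Oper. Res. **46** (2021).

[Nes04] Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[Nes11] Yu. Nesterov, *Barrier subgradient method*, Math. Program. **127** (2011).

[NN94] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, 1994.

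[NY83] A. Nemirovsky and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[OS14] W. de Oliveira and C. Sagastizábal, *Level bundle methods for oracles with on-demand accuracy*, Optim. Methods Softw. **29** (2014). Statement numbers refer to the version of November 25, 2012.

[PJ26] A. Paing and A. Jacot, *Convex optimization is free when accuracy is expensive*, arXiv:2609.35418, 2026.

[WC81] M. N. Wegman and J. L. Carter, *New hash functions and their use in authentication and set equality*, J. Comput. System Sci. **22** (1981).

[ZPR00] G. Zakeri, A. B. Philpott, and D. M. Ryan, *Inexact cuts in Benders decomposition*, SIAM J. Optim. **10** (2000).
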